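\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[numbers,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ts}{^{\sf T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\im}{{\rm i}}
\newcommand{\A}{{\bf A}}
\newcommand{\B}{{\bf B}}
\newcommand{\I}{{\bf I}}
\newcommand{\K}{{\bf K}}
\newcommand{\M}{{\bf M}}
\newcommand{\y}{{\bf y}}
\newcommand{\e}{{\bf e}}
\newcommand{\bmu}{{\bm\mu}}
\newcommand{\Sig}{{\bm\Sigma}}
\newcommand{\Loss}{{\cal L}}
\newcommand{\Hs}{{\cal H}}

\title{On Separation of Scales in Smoothing with Un-modelled Autocorrelation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
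Neighbourhood cross validation allows a smooth regression to be tuned without a model for residual autocorrelation. It is understood to need a separation of scales, with the range of the autocorrelation small beside the scale of the signal. This paper determines when that need is real. The setting is penalized least squares smoothing of scattered data in any dimension, with penalty $\int|\hat f(\omega)|^2e^{\phi(|\omega|)}\dd\omega$ and of order $N$ effective degrees of freedom. Three problems are considered: matching the loss of the best smoothing parameter, estimating the variance of the fit, and estimating its squared bias. If $\int\phi(x)(1+x^2)^{-1}\dd x$ is finite, as for Sobolev penalties, these can be solved if and only if the scales separate, and neighbourhood cross validation then solves the first. If the integral diverges no separation is needed, and the critical range of autocorrelation is
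\[
R=\frac2\pi\int_0^\infty\frac{\min\{\phi(x),\tfrac12\log N\}}{1+x^2}\dd x .
\]
For the squared exponential kernel this is asymptotically $(2/\pi)\sqrt{\log N}$ length scales. Below the critical range, a form of cross validation that omits neighbouring pairs solves all three problems from one realization, with non-stationary, non-Gaussian errors of unknown covariance. Above it no method solves any of them, even if the errors are known to be Gaussian with one of two given stationary covariances.
\end{abstract}

\section{Introduction}

This paper asks how far residual autocorrelation can extend before it becomes impossible to smooth well without knowing it. Wood \citep{wood} made neighbourhood cross validation (NCV) a practical way to estimate smoothing parameters under un-modelled autocorrelation. He concluded that it helps only when the autocorrelation acts on a much shorter scale than the signal, and that the correlation must otherwise be modelled in full. The first contribution here is to show that, for penalties of finite smoothness, this limit binds every method, so that NCV is efficient whenever anything is. The second and main contribution is to show that for sufficiently smooth signals the limit disappears. Errors of unknown covariance may then be correlated over an unbounded number of signal length scales, and the largest admissible number is found with its exact leading constant. The same construction estimates total squared smoothing bias without a prior, which for least squares gives one answer to a question left open in \citep{wood}.

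That autocorrelation can pass for trend has long been recognized \citep[see][]{opsomer}. Remedies include leaving out blocks of data \citep{chu,hall} and estimating a stationary covariance alongside the trend \citep{altman,hart,krivobokova}. For short range dependence, the theory of these methods holds the error process fixed while the number of data per bandwidth grows, so the scales separate by assumption. The model selection bounds of \citep{caron,caron2} allow general covariances, but use a penalty depending on the covariance. Minimax estimation of weighted covariances on a dependency graph with unknown means is studied in \citep{park}.

The closest work is that of Descary and Panaretos \citep{descary}. They show that a covariance has at most one decomposition into an analytic part and a banded part, and estimate the two from independent replicate curves when the analytic part has finite rank. Their idea of deleting a band and continuing across it, which extends the diagonal deletion of \citep{yao}, is used below. In regression there is only one curve, the signal is fixed and no finite rank is available, so what matters is the width of band across which continuation remains statistically stable. Related stability questions for deterministic extrapolation are treated in \citep{demanet,batenkov}. The logarithmic integral is the classical criterion for existence of compactly supported functions with given Fourier decay \citep{ingham,beurling,koosis}. I know of no earlier sharp threshold for the statistical problem.

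Consider locations $t_1,\ldots,t_n$ in $D=[0,L]^d$, where the unit of length is the scale of the signal. Write $N=L^d$ and $\Delta=N/n$, and let $N\to\infty$ with $d$ fixed. The design may be irregular. It is assumed only that, for constants $\gamma>0$ and $c_0\ge1$, each cube of side $\delta=N^{-\gamma}$ in $D$ holds between $\delta^d/(c_0\Delta)$ and $c_0\delta^d/\Delta$ locations. If $n\ge N^{1+\gamma'}$ for some $\gamma'>0$, this covers grids and, with probability tending to one, random samples from densities comparable to the uniform. The data are
\[
y_i=\mu_i+e_i,\qquad \mu_i=\Delta^{1/2}f(t_i),
\]
where $f$ is any real function on $\mathbb R^d$ with
\begin{equation}
J(f)=(2\pi)^{-d}\int|\hat f(\omega)|^2e^{\phi(|\omega|)}\dd\omega\le N .\label{signal}
\end{equation}
Here $\hat f(\omega)=\int f(t)e^{-\im\omega\cdot t}\dd t$. The factor $\Delta^{1/2}$ makes signal and noise comparable after averaging over a unit cube, which is the situation in which the amount of smoothing matters. The function $\phi$ is continuous, $\phi(0)=0$, $x\mapsto\phi(\sqrt x)$ is concave, and $\phi(x)/\log x$ has a limit in $(d,\infty]$ as $x\to\infty$. For example, $\phi(x)=s\log(1+x^2)$ gives the Sobolev (Mat\'ern) penalty of order $s>d/2$, and $\phi(x)=x^2/2$ gives the squared exponential kernel.

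The neighbourhood of $i$ is $\alpha(i)=\{j:|t_i-t_j|\le r\}$, where the range $r$ may depend on $N$. Separation of scales means $r\to0$. The errors have mean zero and unknown covariance matrix $\Sig$. For a constant $\sigma\ge1$, and all vectors $\bf a$ and matrices $\bf Q$,
\begin{equation}
\Sigma_{ij}=0\text{ if }j\notin\alpha(i),\qquad \var({\bf a}\ts\e)\le\sigma^2|{\bf a}|^2,\qquad \var(\e\ts{\bf Q}\e)\le2\sigma^4\|{\bf Q}\|_F^2 .\label{noise}
\end{equation}
The variance bounds hold for Gaussian errors with $\Sig\preceq\sigma^2\I$. With a suitable $\sigma$ they hold for bounded linear transforms of independent variables with bounded fourth moments. Stationarity is not assumed.

Minimizing $\sum_i\{y_i-\Delta^{1/2}g(t_i)\}^2+\lambda J(g)$ over $g$ gives the fitted values $\A_\lambda\y$, where
\[
\A_\lambda=\K(\K+\lambda\I)^{-1},\qquad K_{ij}=\Delta(2\pi)^{-d}\int e^{-\phi(|\omega|)}e^{\im\omega\cdot(t_i-t_j)}\dd\omega .
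\]
The loss is $\Loss(\lambda)=|\A_\lambda\y-\bmu|^2$. For fixed $\lambda$ the effective degrees of freedom and the worst case expected loss are of order $N$. The three problems are therefore as follows, with each error bound required to hold uniformly under (\ref{signal}) and (\ref{noise}).
\begin{enumerate}
\item Find an estimator $\hat\bmu$, of any form, with $|\hat\bmu-\bmu|^2\le\inf_{\lambda>0}\Loss(\lambda)+o_p(N)$.
\item For a fixed $\lambda>0$, estimate the variance $v_\lambda=\tr(\A_\lambda\Sig\A_\lambda)$ to within $o_p(N)$.
\item For a fixed $\lambda>0$, estimate the squared bias $b_\lambda=|(\I-\A_\lambda)\bmu|^2$ to within $o_p(N)$.
\end{enumerate}
Define
\[
\ell=\tfrac12\log N,\qquad w(x)=\min\{\phi(x),\ell\},\qquad R=\frac2\pi\int_0^\infty\frac{w(x)}{1+x^2}\dd x\le\ell .
\]

\begin{theorem}\label{main}
\begin{enumerate}
\item[(a)] Suppose that $\int_0^\infty\phi(x)(1+x^2)^{-1}\dd x<\infty$. If $r\to0$ then all three problems can be solved, the first by ordinary NCV over a slowly growing grid of smoothing parameters. If $\liminf r>0$ then none can be solved.
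\item[(b)] Suppose that the integral diverges, so that $R\to\infty$. If $\limsup r/R<1$ then all three problems can be solved. If $\liminf r/R>1$ then none can be solved.
\end{enumerate}
In each negative statement there are $c>0$ and, for all large $N$, two Gaussian error laws satisfying (\ref{noise}) with the following property. For any estimator, there is an $f$ satisfying (\ref{signal}) such that, under one of the two laws, the excess loss or estimation error is at least $cN$ with probability at least $1/3$. One law is white noise, and the other is white noise plus a stationary isotropic process.
\end{theorem}

Section \ref{sec.pen} reduces the three problems to estimating traces and deals with separated scales. Section \ref{sec.pairs} constructs the estimator that reaches the threshold in (b), and section \ref{sec.lower} proves the negative statements. Section \ref{sec.eg} evaluates the threshold for some standard kernels. Two technical steps are in the appendices.

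\section{Covariance penalties and separated scales}\label{sec.pen}

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $N$, the signal or the error law, and inequalities are asserted for large $N$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

The assumptions make $\phi$ increasing, with
\begin{equation}
\phi(ux)\le u^2\phi(x)\quad(u\ge1),\qquad\text{and so}\qquad \theta\phi(|\omega|)\le\theta'\phi(|\omega+\nu|)+C\quad(|\nu|\le1)\label{phi}
\end{equation}
for any fixed $0<\theta<\theta'$. A unit cube holds at most $C/\Delta$ locations. Sobolev embedding on each cube therefore gives, for $s>d/2$,
\begin{equation}
\Delta\sum_i|g(t_i)|^2\le C\int|\hat g(\omega)|^2(1+|\omega|)^{2s}\dd\omega .\label{sample}
\end{equation}
For even integrable $g\ge0$, let $\K[g]$ be defined like $\K$, with $g(\omega)$ replacing $e^{-\phi(|\omega|)}$. It is positive semi-definite, with constant diagonal and trace $(2\pi)^{-d}N\int g$. The dual form of (\ref{sample}) says that $\|\K[g]\|\le C$ if $g(\omega)\le(1+|\omega|)^{-2s}$. In particular $K_{ii}\le C\Delta$, $\|\K\|\le C$ and $\|\K\|_F^2\le CN$.

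By Cauchy--Schwarz $({\bf a}\ts\bmu)^2\le J(f)\,{\bf a}\ts\K{\bf a}$ for all $\bf a$. Hence $\bmu=\K^{1/2}{\bf z}$ with $|{\bf z}|^2\le N$, and
\begin{equation}
|\bmu|^2\le CN,\qquad b_\lambda\le\bmu\ts(\I-\A_\lambda)\bmu\le\lambda N .\label{mu}
\end{equation}
Finally put $q=\Delta\max_i|\alpha(i)|\le C(r+\delta)^d$. If $\bf F$ vanishes off the neighbouring pairs and $|F_{ij}|\le\Delta$, then its absolute row and column sums are at most $q$, so
\begin{equation}
\|{\bf F}\|\le q,\qquad\|{\bf F}\|_F^2\le qN .\label{schur}
\end{equation}

\subsection{Reduction to trace estimation}

Suppose that a matrix $\hat\Sig$ computed from the data satisfies
\begin{equation}
\E\,|\tr\{\B(\hat\Sig-\Sig)\}|\le C\epsilon_NN\quad\text{for every fixed }\B\succeq{\bf0}\text{ with }\max_iB_{ii}\le\Delta,\label{trace}
\end{equation}
where $N^{-1/2}\le\epsilon_N\to0$. It can then be used in Mallows' criterion \citep{mallows}, and to correct quadratic forms as in \citep{kline}:
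\[
V(\lambda)=|\y-\A_\lambda\y|^2+2\tr(\A_\lambda\hat\Sig),\qquad U(\B)=\y\ts\B\y-\tr(\B\hat\Sig).
\]

\begin{proposition}\label{reduce}
Assume (\ref{trace}). Let $\lambda_N\to0$ with $\epsilon_N/\lambda_N\to0$, and let $\hat\lambda$ minimize $V$ over $[\lambda_N,\infty]$. For fixed $\lambda>0$, each of
\begin{gather*}
\Loss(\hat\lambda)-\inf_{\lambda'>0}\Loss(\lambda'),\qquad \tr(\A_\lambda^2\hat\Sig)-v_\lambda,\\
U(\A_{\lambda_N}-2\A_\lambda+\A_\lambda^2)-b_\lambda,\qquad V(\hat\lambda)-|\y|^2+U(\A_{\lambda_N})-\Loss(\hat\lambda)
\end{gather*}
has expected absolute value at most $C(\lambda_N^{1/2}+\epsilon_N/\lambda_N)N$.
\end{proposition}

So (\ref{trace}) solves all three problems, and also provides an estimate of the realized loss of the selected fit.

\begin{proof}
Let $Z(\B)=\e\ts\B\y-\tr(\B\hat\Sig)$, which is linear in $\B$. For symmetric $\B$,
\[
Z(\B)=\{\e\ts\B\e-\tr(\B\Sig)\}+\e\ts\B\bmu-\tr\{\B(\hat\Sig-\Sig)\},\qquad U(\B)-\bmu\ts\B\bmu=Z(\B)+\e\ts\B\bmu .
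\]
If ${\bf0}\preceq\B\preceq\K$, both have expected absolute value at most $C\epsilon_NN$, by (\ref{noise}), (\ref{mu}) and (\ref{trace}). Now $\A_\lambda^2\preceq\A_\lambda\preceq\K/\lambda$ for every $\lambda$, and $\bmu\ts\A_{\lambda_N}\bmu$ is within $\lambda_NN$ of $|\bmu|^2$. This proves the second and third bounds, and shows that $U(\A_{\lambda_N})$ estimates $|\bmu|^2$ to the stated accuracy.

Next, $V(\lambda)-\Loss(\lambda)=|\y|^2-|\bmu|^2-2Z(\A_\lambda)$. Also $\A_\lambda=\int_\lambda^\infty\K(\K+x\I)^{-2}\dd x$, with integrand between $\bf 0$ and $\K/x^2$. Hence
\[
\E\sup_{\lambda\ge\lambda_N}|Z(\A_\lambda)|\le C\epsilon_NN/\lambda_N .
\]
This gives the fourth bound, and the first with the infimum restricted to $\lambda'\ge\lambda_N$. For $\lambda'<\lambda_N$ we have $|\A_{\lambda_N}\e|\le|\A_{\lambda'}\e|$, so (\ref{mu}) gives
\begin{equation}
\Loss(\lambda_N)^{1/2}\le\Loss(\lambda')^{1/2}+2(\lambda_NN)^{1/2}.\label{small}
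\end{equation}
Since $\inf\Loss\le|\bmu|^2\le CN$, the restriction costs at most $C\lambda_N^{1/2}N$.
\end{proof}

\subsection{Ordinary NCV when the scales separate}

Let $r\to0$, so that $q\to0$. Take $\hat\Sigma_{ij}=y_iy_j$ for $j\in\alpha(i)$, and zero otherwise. Any $\B$ in (\ref{trace}) has $|B_{ij}|\le\Delta$. By (\ref{noise}) and (\ref{schur}), $\tr(\B\hat\Sig)$ has bias at most $q|\bmu|^2$ and variance $O(N)$. So (\ref{trace}) holds with $\epsilon_N=q+N^{-1/2}$.

For NCV itself, fix $\lambda$ and write $\A=\A_\lambda$. Let $(\tilde\A\y)_i$ be the prediction of $y_i$ when $\alpha(i)$ is omitted, so that the NCV score is $|\y-\tilde\A\y|^2$. Replacing omitted data by their predictions and refitting reproduces the leave-out fit. The leave-out residuals on a set $\alpha$ are therefore $(\I-\A_{\alpha\alpha})^{-1}\{(\I-\A)\y\}_\alpha$. The entries of $\A$ are $O(\Delta)$ and $q\to0$, so the Neumann series shows that the entries of $(\I-\A_{\alpha\alpha})^{-1}-\I$ are also $O(\Delta)$ for $\alpha=\alpha(i)$. Thus $\A-\tilde\A={\bf F}(\I-\A)$, where $\bf F$ vanishes off the neighbouring pairs and has $O(\Delta)$ entries. By (\ref{schur}), $\E|\tilde\A\y-\A\y|^2\le CqN$.

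The term $\e\ts(\tilde\A\y-\bmu)$ has variance $O(N)$, and has mean zero because $\tilde\A$ vanishes on neighbouring pairs. Consequently
\[
|\y-\tilde\A\y|^2=|\e|^2+|\tilde\A\y-\bmu|^2-2\e\ts(\tilde\A\y-\bmu)=|\e|^2+\Loss(\lambda)+o_p(N).
\]
This holds simultaneously on the grid $1/\lambda\in\{1/m,2/m,\ldots,m\}$ if $m\to\infty$ slowly enough. The best loss on that grid is within $o_p(N)$ of $\inf\Loss$, by (\ref{small}) with $\lambda_N=1/m$ and the bounds $|\A_\lambda\y-\A_{\lambda'}\y|\le|1/\lambda-1/\lambda'|\,|\K\y|$ and $\E|\K\y|^2\le CN$. The positive half of Theorem \ref{main}(a) follows.

\section{Cross validation without a separation of scales}\label{sec.pairs}

Suppose now that the integral in Theorem \ref{main} diverges. Then $\phi(x)/\log x\to\infty$, so $e^{-c\phi}$ decays faster than any power. Suppose also that $r\le\theta_0R$ for a constant $0<\theta_0<1$, and fix $\theta\in(\theta_0,1)$.

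With large neighbourhoods the leave-out predictions need not resemble the full fit, so the last argument fails. However, $y_ky_l$ is still unbiased for $\mu_k\mu_l$ whenever $l\notin\alpha(k)$. The plan is to smooth these products and predict the omitted ones. For real functions $G$ on $\mathbb R^d\times\mathbb R^d$ define
\[
\|G\|_\Hs^2=(2\pi)^{-2d}\iint|\hat G(\xi,\xi')|^2e^{\theta\Phi(\xi,\xi')}\dd\xi\dd\xi',\qquad\Phi(\xi,\xi')=\phi(|\xi|)+\phi(|\xi'|),
\]
and let $\Hs$ be the corresponding Hilbert space. Fix a Schwartz function $\psi\ge0$ with $\psi(0)=1$ and $\hat\psi$ supported in the unit ball, and write $\psi_i(t)=\psi(t-t_i)$. Call $(i,j)$ a \emph{target pair} if $j\in\alpha(i)$ and $t_i$ is at least $\sqrt L$ from the boundary of $D$. For each target pair let $G^{ij}$ minimize
\begin{equation}
\sum_k\sum_{l\notin\alpha(k)}\{\psi_i(t_k)\psi_j(t_l)y_ky_l-\Delta G(t_k,t_l)\}^2+N^{-\theta}\|G\|_\Hs^2 .\label{pilot}
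\end{equation}
Set
\begin{equation}
\hat\Sigma_{ij}=y_iy_j-\Delta G^{ij}(t_i,t_j)\label{sigmahat}
\end{equation}
for target pairs, and $\hat\Sigma_{ij}=0$ otherwise. Each fit (\ref{pilot}) is a tensor product smooth with a prescribed smoothing parameter, and involves neither $\lambda$ nor $\sigma$. The true range is not needed either, since the neighbourhoods can always be enlarged to radius $\theta_0R$.

\begin{theorem}\label{upper}
Under the conditions of this section, (\ref{sigmahat}) satisfies
\[
\E\,|\tr\{\B(\hat\Sig-\Sig)\}|\le CNe^{-cR}
\]
for every fixed $\B\succeq{\bf0}$ with $\max_iB_{ii}\le\Delta$.
\end{theorem}

Taking $c\le1$ and $\lambda_N=1/R$ in Proposition \ref{reduce} gives the positive half of Theorem \ref{main}(b). The matrix $\B$ need have no connection with $J$. So the same $\hat\Sig$ estimates the covariance penalty and variance of any fixed penalized least squares smoother with leverages $O(N/n)$, whatever its basis or number of penalties.

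\subsection{Interpolation across the omitted band}

The first lemma is the classical logarithmic integral estimate, in the form needed here.

\begin{lemma}\label{logint}
Let $P$ be the Fourier transform of an integrable function on $\mathbb R^d$ that vanishes outside $\{|t|\le\rho\}$. If $\beta>0$ and $|P(\omega)|\le Me^{-\beta w(|\omega|)}$ for all $\omega$, then $\sup|P|\le Me^{\rho-\beta R}$.
\end{lemma}

\begin{proof}
For a unit vector $u$, the function $p(z)=P(zu)$ is entire and $e^{\im\rho z}p(z)$ is bounded in the upper half plane. The log modulus of a bounded analytic function is at most the Poisson integral of its boundary values \citep[][Ch.\ III]{koosis}. So for real $x$,
\[
\log|p(x+\im)|\le\rho+\log M-\frac\beta\pi\int_{-\infty}^\infty\frac{w(|t|)}{1+(t-x)^2}\dd t\le\rho+\log M-\beta R .
\]
The last step holds because $w$ is non-decreasing, and a Cauchy distribution gives most mass to an interval $[-a,a]$ when it is centred at zero. The same bound holds at $x-\im$, and hence on the real line by the three lines theorem.
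\end{proof}

The norm associated with (\ref{pilot}) is
\[
\|G\|_*^2=\|G\|_\Hs^2+N^\theta\Delta^2\sum_k\sum_{l\notin\alpha(k)}G(t_k,t_l)^2 .
\]

\begin{lemma}\label{band}
For every target pair and every $G\in\Hs$, $|G(t_i,t_j)|\le\eta\|G\|_*$, where $\eta=Ce^{-cR}$.
\end{lemma}

\begin{proof}
Let $\|G\|_*=1$ and fix $\theta_0<\theta_2<\theta_1<\theta$. By Cauchy--Schwarz in the inversion formula, $G$ and each of its derivatives are bounded by constants. Appendix \ref{app.sample} deduces that
\begin{equation}
\int_{D^*}G^2\le CN^{-\theta},\qquad D^*=\{(u,v)\in D\times D:|u-v|>r+1\}.\label{cont}
\end{equation}
Let $H(u,v)=G(u,v)\psi_i(u)\psi_j(v)$. Write $H=H_1+H_2$, where $H_1$ is the restriction of $H$ to $|u-v|\le r+1$. Then
\begin{equation}
\sup|\hat H_2|\le\int|H_2|\le CN^{-\theta/2}=Ce^{-\theta\ell}.\label{H2}
\end{equation}
For the integral over $D^*$ this follows from (\ref{cont}) and Cauchy--Schwarz. Outside $D\times D$ it follows from the decay of $\psi$, since $t_i$ and $t_j$ are at least $\sqrt L/2$ from the boundary.

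The transform $\hat H$ is the convolution of $\hat G$ with a bounded function supported in a product of unit balls. Cauchy--Schwarz and (\ref{phi}) give
\begin{equation}
|\hat H(\xi,\xi')|\le Ce^{-\theta_1\Phi(\xi,\xi')/2}.\label{prior}
\end{equation}
Put $\xi=\nu+\omega$ and $\xi'=\nu-\omega$, and choose $\varepsilon\in(0,1)$ with $\theta_1(1-\varepsilon)^2=\theta_2$. If $|\nu|\le\varepsilon|\omega|$ then $\Phi/2\ge(1-\varepsilon)^2\phi(|\omega|)$, by (\ref{phi}). Otherwise $\phi(|\omega|)\le\phi(|\nu|)/\varepsilon^2$. In both cases $\theta_1\Phi/2\ge\theta_2\phi(|\omega|)-\phi(|\nu|)/\varepsilon^2$. So (\ref{H2}) and (\ref{prior}) imply
\[
|\hat H_1(\nu+\omega,\nu-\omega)|\le Ce^{\phi(|\nu|)/\varepsilon^2}e^{-\theta_2w(|\omega|)} .
\]
For fixed $\nu$, the function $\omega\mapsto\hat H_1(\nu+\omega,\nu-\omega)$ is the Fourier transform of
\[
t\mapsto\int H_1(v+t,v)e^{-\im\nu\cdot(2v+t)}\dd v,
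\]
which vanishes for $|t|>r+1$. Apply Lemma \ref{logint} and add back $\hat H_2$. Using $\phi(|\nu|)\le\Phi$, $r\le\theta_0R$ and $R\le\ell$, we obtain
\begin{equation}
|\hat H(\xi,\xi')|\le Ce^{\Phi(\xi,\xi')/\varepsilon^2}e^{-(\theta_2-\theta_0)R}.\label{post}
\end{equation}
Take the geometric mean of (\ref{post}) and (\ref{prior}) with weights $\tau$ and $1-\tau$, where $0<\tau/\varepsilon^2<(1-\tau)\theta_1/2$. The result is $|\hat H|\le Ce^{-cR}e^{-c\Phi}$. Since $e^{-c\Phi}$ is integrable and $G(t_i,t_j)=H(t_i,t_j)$, Fourier inversion completes the proof.
\end{proof}

The proof shows the advantage of smoothing products. The transform of $\psi_if$ decays roughly like $e^{-\phi/2}$. Across the band both factors of a product contribute, giving the decay $e^{-\phi}$ that the sharp constant requires.

\subsection{Bias and variance}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $\Gamma^{ij}$ represent evaluation at a target pair $(t_i,t_j)$ in the inner product of $\|\cdot\|_*$. By Lemma \ref{band}, $\|\Gamma^{ij}\|_*\le\eta$. Define $h^{ij}_{kl}=N^\theta\Delta^2\Gamma^{ij}(t_k,t_l)$ for $l\notin\alpha(k)$, and $h^{ij}_{kl}=0$ otherwise. Then for all $G\in\Hs$,
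\begin{equation}
\sum_{k,l}(h^{ij}_{kl})^2\le N^\theta\Delta^2\eta^2,\qquad\Big|G(t_i,t_j)-\sum_{k,l}h^{ij}_{kl}G(t_k,t_l)\Big|=|\langle G,\Gamma^{ij}\rangle_\Hs|\le\eta\|G\|_\Hs .\label{weights}
\end{equation}
The normal equations of (\ref{pilot}), tested against $\Gamma^{ij}$, give
\[
\Delta G^{ij}(t_i,t_j)=\sum_{k,l}h^{ij}_{kl}\psi_i(t_k)\psi_j(t_l)y_ky_l .
\]
Let $\B^\circ$ agree with $\B$ on target pairs and vanish elsewhere, so that $\tr(\B\hat\Sig)=\sum_{i,j}B^\circ_{ij}\hat\Sigma_{ij}$. Both $\B^\circ$ and its entrywise absolute value satisfy (\ref{schur}). There are three sources of error.

\emph{Boundary.} Let $\bm\Pi$ be the coordinate projection onto the locations less than $\sqrt L$ from the boundary. There are at most $CnL^{-1/2}$ of these, so
\[
\Big|\tr(\B\Sig)-\sum_{i,j}B^\circ_{ij}\Sigma_{ij}\Big|=|\tr(\bm\Pi\B\Sig)|\le\sigma^2\|\bm\Pi\B^{1/2}\|_F\|\B^{1/2}\|_F\le C\sigma^2NL^{-1/4}.
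\]

\emph{Bias.} Wherever $h^{ij}_{kl}\ne0$ we have $\E(y_ky_l)=\Delta f(t_k)f(t_l)$. Applying (\ref{weights}) to $G(u,v)=(\psi_if)(u)(\psi_jf)(v)$ gives
\[
|\E\hat\Sigma_{ij}-\Sigma_{ij}|\le\Delta\eta\,m_im_j,\qquad m_i^2=(2\pi)^{-d}\int|\widehat{\psi_if}(\omega)|^2e^{\theta\phi(|\omega|)}\dd\omega .
\]
For fixed $\omega$, $\widehat{\psi_if}(\omega)$ is the value at $t_i$ of a function whose Fourier transform is $\nu\mapsto\hat f(\omega+\nu)\hat\psi(-\nu)$. By (\ref{sample}) and then (\ref{phi}),
\[
\Delta\sum_im_i^2\le C\int\!\!\int_{|\nu|\le1}|\hat f(\omega+\nu)|^2e^{\theta\phi(|\omega|)}\dd\nu\dd\omega\le CJ(f)\le CN .
\]
So (\ref{schur}) bounds the total bias from target pairs by $Cq\eta N$.

\emph{Variance.} We have $\tr(\B\hat\Sig)=\y\ts(\B^\circ-{\bf T})\y$, where $T_{kl}=\sum_{i,j}B^\circ_{ij}h^{ij}_{kl}\psi_i(t_k)\psi_j(t_l)$. By (\ref{sample}), $\sum_i\psi_i(t)^2\le C/\Delta$ for all $t$. Cauchy--Schwarz over $(i,j)$ and (\ref{weights}) give
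\[
\|{\bf T}\|_F^2\le C\Delta^{-2}\sum_{i,j}(B^\circ_{ij})^2\sum_{k,l}(h^{ij}_{kl})^2\le Cq\eta^2N^{1+\theta}.
\]
For a vector $\bf a$ put $\bar a_i=\{\sum_k\psi_i(t_k)^2a_k^2\}^{1/2}$, so that $|\bar{\bf a}|^2\le C|{\bf a}|^2/\Delta$. Cauchy--Schwarz over $(k,l)$ gives
\[
|{\bf a}\ts{\bf Tb}|\le N^{\theta/2}\Delta\eta\sum_{i,j}|B^\circ_{ij}|\bar a_i\bar b_j\le Cq\eta N^{\theta/2}|{\bf a}||{\bf b}| .
\]
By (\ref{noise}), the standard deviation of $\y\ts{\bf Q}\y$ is at most $\sqrt2\sigma^2\|{\bf Q}\|_F+2\sigma\|{\bf Q}\||\bmu|$. For ${\bf Q}=\B^\circ-{\bf T}$ this is at most $C\sigma^2(1+q)N^{(1+\theta)/2}$.

Altogether the expected absolute error is at most
\[
CN\{q\eta+\sigma^2L^{-1/4}+\sigma^2(1+q)N^{-(1-\theta)/2}\}.
\]
The theorem follows because $q\le C(1+R)^d$ and $N\ge e^{2R}$.
\end{proof}

Notice that $\sigma$ multiplies only polynomially small terms, so Theorem \ref{upper} remains true if $\sigma=N^{o(1)}$. In particular the norm of $\Sig$ may grow like $r^d$, as it does when positive correlation is extended at fixed marginal variance.

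\section{Autocorrelation that cannot be told from signal}\label{sec.lower}

Throughout this section either the integral in Theorem \ref{main} converges and $\liminf r>0$, or it diverges and $\liminf r/R>1$.

\subsection{A covariance of nearly minimal range}

The main step is to show that the constant in Lemma \ref{logint} is attained. Ingham \citep{ingham} built compactly supported functions from products of sinc functions. The construction here is also a product, but its factors are the limiting Dolph--Chebyshev functions of van der Maas \citep{maas}, matched to $w$ through an exact mixture representation.

\begin{lemma}\label{hidden}
For all large $N$ there is a radial function $P$ on $\mathbb R^d$, whose inverse Fourier transform vanishes for $|t|>r$, such that
\[
0\le P(\omega)\le e^{-w(|\omega|)}(1+|\omega|)^{-d-1},\qquad\int P\ge c .
\]
\end{lemma}

\begin{proof}
The function $w(\sqrt x)$ is continuous, concave, zero at zero and eventually constant. Hence $w(x)$ is a mixture of the functions $\min(x^2/u^2,1)$, $u>0$, under a finite measure of bounded support. Let $\zeta(x)=1-\{(1-x^2)_+\}^{1/2}$. Then
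\[
\min(x^2,1)=\frac4\pi\int_0^1\zeta(x/u)\frac{u^2}{\sqrt{1-u^2}}\dd u ,
\]
because the weight has total mass one and $\int_x^1u\{(u^2-x^2)/(1-u^2)\}^{1/2}\dd u=\pi(1-x^2)/4$ for $0\le x\le1$. So there is a finite measure $m$ on $(0,\infty)$, of bounded support, with
\[
w(x)=\int\zeta(x/u)\dd m(u).
\]

For a constant $u_0\ge1$ let $m'$ be the restriction of $m$ to $(u_0,\infty)$, and put $\rho=\int u^{-1}\dd m'(u)$. Since $\zeta(x)=1$ for $x\ge1$, and $\zeta(x)\ge x^2/2$ for $0\le x\le1$,
\begin{equation}
m\{(0,u_0]\}\le\phi(u_0),\qquad\int u^{-2}\dd m'(u)\le2\phi(1),\qquad\rho\le\int_{u_0}^\infty\frac{\phi(x)}{x^2}\dd x .\label{mass}
\end{equation}
Moreover, by monotone convergence and integration by parts, as $u\to\infty$
\[
u\int_0^\infty\frac{\zeta(x/u)}{1+x^2}\dd x=\int_0^\infty\frac{\zeta(x)}{u^{-2}+x^2}\dd x\ \longrightarrow\ \int_0^\infty\frac{\zeta(x)}{x^2}\dd x=\int_0^1\frac{\dd x}{\sqrt{1-x^2}}=\frac\pi2 .
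\]
Given $\varepsilon>0$, it follows that $\rho\le(1+\varepsilon)R$ once $u_0$ is large. In the convergent case (\ref{mass}) makes $\rho$ as small as we please. In either case we can fix $\varepsilon$ and $u_0$, independently of $N$, so that for large $N$
\begin{equation}
(1+\varepsilon)\rho+2d\varepsilon\le r .\label{type}
\end{equation}

Choose $b$ so large that $\beta=2\log\cosh b$ satisfies $2b\le(1+\varepsilon)\beta$, and define
\[
\kappa(x)=\cosh^2\big(b\sqrt{1-x^2}\big)/\cosh^2b .
\]
This is an even entire function of exponential type $2b$. On the real line $0\le\kappa\le e^{-\beta\zeta}$. For $|x|\le1$ this follows from convexity of $\log\cosh$, and for $|x|>1$ the numerator is a squared cosine. Also $\kappa(x)\ge e^{-2b\zeta(x)}\ge e^{-2bx^2}$ for $|x|\le1$.

For each positive integer $j$ with $j\beta$ at most the mass of $m'$, let $u_j$ be the least $u$ with $m'\{(0,u]\}\ge j\beta$. Comparing successive blocks of mass $\beta$ shows that, for any non-increasing $g\ge0$,
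\[
\beta\sum_jg(u_j)\le\int g\dd m'\le\beta\sum_jg(u_j)+\beta\sup g .
\]
Consider the finite product $F(x)=\prod_j\kappa(x/u_j)$. Taking $g(u)=1/u$ shows that its type is at most $(1+\varepsilon)\rho$. Taking $g(u)=\zeta(x/u)$ and $g(u)=u^{-2}$, and using (\ref{mass}), gives
\[
F(x)\le e^{\beta+\phi(u_0)}e^{-w(x)}\quad(x\ge0),\qquad F(x)\ge e^{-2(1+\varepsilon)\phi(1)}\quad(0\le x\le1).
\]
Set $p(x)=c'F(x)\{\sin(\varepsilon x)/(\varepsilon x)\}^{2d}$ and $P(\omega)=p(|\omega|)$. The required inequalities hold for a small enough constant $c'>0$.

By (\ref{type}), $p$ is even and entire of type at most $r$. It is bounded by one on the real line, so $|p(z)|\le e^{r|{\rm Im}\,z|}$ by the Phragm\'en--Lindel\"of principle. For $z\in\mathbb C^d$ we have $|{\rm Im}(\sum z_k^2)^{1/2}|\le|{\rm Im}\,z|$. So $P$ extends to an entire function on $\mathbb C^d$ bounded by $e^{r|{\rm Im}\,z|}$. By the Paley--Wiener--Schwartz theorem \citep[][Thm 7.3.1]{hormander}, the inverse transform of such a function is supported in $\{|t|\le r\}$.
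\end{proof}

\subsection{Two models for the same data}

Let $\Omega=\{\omega:\phi(|\omega|)\le\ell\}$, a ball whose radius tends to infinity. Put
\[
\M=\K[P],\qquad\M_1=\K[P1_\Omega],\qquad\M_2=\M-\M_1 .
\]
Then $\M$ vanishes off the neighbouring pairs, $\|\M\|\le C$ and $\M_1\preceq\K$. Outside $\Omega$ we have $P(\omega)\le N^{-1/2}(1+|\omega|)^{-d-1}$, so
\begin{equation}
\|\M_2\|\le CN^{-1/2},\qquad\tr\M_2=o(N^{1/2}),\qquad\|\M_2\|_F^2\le\|\M_2\|\tr\M_2\to0 .\label{tail}
\end{equation}
This is the reason for truncating $\phi$ at $\frac12\log N$.

The part $\M_1$ is substantial. Since $P$ has a fixed integrable envelope and $\int P\ge c$, we have $\int_\Omega P(\omega)\cos(\omega\cdot t)\dd\omega\ge c$ on a fixed ball about $t=0$. So each row of $\M_1$ has at least $c/\Delta$ entries, including the diagonal one, of size at least $c\Delta$. Hence
\begin{equation}
\tr\M_1\ge cN,\qquad\tr(\K\M_1)\ge\tr(\M_1^2)\ge cN,\qquad\tr(\K^2\M_1)\ge\frac{\{\tr(\K\M_1)\}^2}{\tr\M_1}\ge cN .\label{big}
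\end{equation}

For a large constant $X\ge1$ let $\chi(\omega)=\min\{1,(X/|\omega|)^{d+1}\}$, and define
\[
g_0(\omega)=e^{-\phi(|\omega|)}\chi(\omega)1_\Omega(\omega),\qquad g_1=g_0-P1_\Omega\ge0,\qquad\K_0=\K[g_0]\preceq\K .
\]
Let $a>0$ be a small constant, chosen after $X$. In model $j\in\{0,1\}$, the signal $f$ is a centred stationary Gaussian process with covariance function $a(2\pi)^{-d}\int g_j(\omega)e^{\im\omega\cdot t}\dd\omega$, independent of the errors, and
\[
\begin{array}{lll}
\text{model 0:}&\bmu\sim{\cal N}({\bf0},a\K_0),&\e\sim{\cal N}({\bf0},a\I),\\[2pt]
\text{model 1:}&\bmu\sim{\cal N}\{{\bf0},a(\K_0-\M_1)\},&\e\sim{\cal N}\{{\bf0},a(\I+\M)\}.
\end{array}
\]
Both error laws satisfy (\ref{noise}) when $a$ is small. The covariance matrices of $\y$ are $a(\I+\K_0)$ and $a(\I+\K_0+\M_2)$. The Kullback--Leibler divergence of the second law of $\y$ from the first is at most $\|\M_2\|_F^2/4$. By (\ref{tail}), their total variation distance tends to zero.

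We show that any estimator fails, in one of these models, with probability at least $1/2-o(1)$. Appendix \ref{app.window} converts this into the statement of Theorem \ref{main} about fixed signals. We repeatedly use the fact that a centred Gaussian vector, whose covariance has norm $O(1)$ and trace $O(N)$, has squared length within $O_p(N^{1/2})$ of its mean.

\subsection{Variance and bias cannot be estimated}

For fixed $\lambda$ we have $\A_\lambda^2\succeq c\K^2$ and $(\I-\A_\lambda)^2\succeq c\I$. By (\ref{big}), the values of $v_\lambda$ in the two models differ by $a\tr(\A_\lambda^2\M)\ge caN$. The means of $b_\lambda$ differ by $a\tr\{(\I-\A_\lambda)^2\M_1\}\ge caN$, and $b_\lambda$ is concentrated about its mean.

Given an estimator of either quantity, choose the model whose value is nearer to the estimate. The two error probabilities of this test sum to at least $1-o(1)$. So in one of the models the estimation error exceeds $caN/3$ with probability at least $1/2-o(1)$.

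\subsection{The best smoothing parameter cannot be matched}

In this subsection the constants do not depend on $X$ or $a$, and inequalities between random quantities hold with probability tending to one. Let $\tau=2(2\pi)^{-d}\int e^{-\phi}(1-\chi)$. Then $\tr(\K-\K_0)\le\tau N$ for large $N$, and $\tau\to0$ as $X\to\infty$. The argument is that a good estimator must be near $\A_1\y$ in model 0, while $\A_1\y$ undersmooths in model 1.

In model 1, by (\ref{tail}),
\[
\E\Loss(\lambda)/a=S(\lambda)+\tr\{(2\A_\lambda-\I)\M_1\}+O(\tau N)+o(N),\qquad S(\lambda)=\tr\{(\I-\A_\lambda)^2\K+\A_\lambda^2\}.
\]
For $1\le\lambda\le2$,
\begin{gather*}
\A_1-\A_\lambda=(\lambda-1)\K(\K+\I)^{-1}(\K+\lambda\I)^{-1}\succeq c(\lambda-1)\K,\\
S(\lambda)-S(1)=\tr\{(\A_\lambda-\A_1)^2(\I+\K)\}\le C(\lambda-1)^2N .
\end{gather*}
With (\ref{big}), these give
\[
\E\{\Loss(1)-\Loss(\lambda)\}\ge aN\{c(\lambda-1)-C(\lambda-1)^2-C\tau-o(1)\}.
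\]
Also $\E\Loss(1)\le CaN$. So there are constants $\lambda'>1$ and $c_1>0$ such that, for all large $X$,
\[
\Loss(1)^{1/2}\ge\Loss(\lambda')^{1/2}+2c_1(aN)^{1/2}.
\]
For any estimator $\hat\bmu$, let $\cal E$ be the event $|\hat\bmu-\A_1\y|\le c_1(aN)^{1/2}$. In model 1, on $\cal E$,
\begin{equation}
|\hat\bmu-\bmu|\ge\Loss(\lambda')^{1/2}+c_1(aN)^{1/2}.\label{fail1}
\end{equation}

In model 0, $\bmu$ given $\y$ is Gaussian with mean $\bar\bmu=\K_0(\I+\K_0)^{-1}\y$ and covariance $a\K_0(\I+\K_0)^{-1}\preceq a\I$. In particular $|\bar\bmu-\bmu|^2\le CaN$. Furthermore
\[
\A_1\y-\bar\bmu=(\I+\K)^{-1}(\K-\K_0)(\I+\K_0)^{-1}\y,\qquad\|\K-\K_0\|_F^2\le C\tau N,
\]
so $|\A_1\y-\bar\bmu|\le C(\tau aN)^{1/2}$. Off $\cal E$, and for large $X$, we therefore have $|\hat\bmu-\bar\bmu|\ge c_1(aN)^{1/2}/2$. Given $\y$, the component of $\bmu-\bar\bmu$ in the direction of $\hat\bmu-\bar\bmu$ is centred normal with variance at most $a$. Hence, off $\cal E$,
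\[
|\hat\bmu-\bmu|\ge(|\hat\bmu-\bar\bmu|^2+|\bar\bmu-\bmu|^2)^{1/2}-O_p(1)\ge|\bar\bmu-\bmu|+2c_2(aN)^{1/2}
\]
for a constant $c_2>0$. But $\Loss(1)^{1/2}\le|\bar\bmu-\bmu|+C(\tau aN)^{1/2}$. Fixing $X$ large enough, we conclude that in model 0, off $\cal E$,
\begin{equation}
|\hat\bmu-\bmu|\ge\Loss(1)^{1/2}+c_2(aN)^{1/2}.\label{fail0}
\end{equation}
The event $\cal E$ depends only on $\y$, so its probabilities in the two models differ by $o(1)$. One of (\ref{fail1}) and (\ref{fail0}) therefore holds, in its own model, with probability at least $1/2-o(1)$. Squaring gives an excess loss of order $N$. With Appendix \ref{app.window}, this completes the proof of Theorem \ref{main}. \qed

\section{Examples}\label{sec.eg}

The table gives the leading term of the critical range, found by splitting the integral for $R$ at the point where $\phi=\ell$. None of the ranges depends on $d$, except through $N$.

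\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
$\phi(x)$&Kernel or class&Critical range\\ \hline
$s\log(1+x^2)$, $s>d/2$&Sobolev, Mat\'ern&$r\to0$ required\\
$x^u$, $0<u<1$&Gevrey&$r\to0$ required\\
$x/\log(e^2+x)$&quasi-analytic&$(2/\pi)\log\log\log N$\\
$x$&$(1+|t|^2)^{-(d+1)/2}$&$(2/\pi)\log\log N$\\
$x^u$, $1<u\le2$&entire&$\frac{2u}{\pi(u-1)}(\frac12\log N)^{1-1/u}$\\
$x^2/2$&$\exp(-|t|^2/2)$&$(2/\pi)\sqrt{\log N}$\\ \hline
\end{tabular}
\end{center}

The second row shows that infinite differentiability does not remove the need for separated scales. The third shows that analyticity is more than is needed to remove it. For $d=1$ the dividing line is familiar from prediction theory: the integral diverges exactly when the smoothing prior, a stationary process with spectral density $e^{-\phi}$, is determined by its own past.

\section{Conclusions}

Whether un-modelled autocorrelation requires a separation of scales is decided by the logarithmic integral of the penalty's spectral weight. When it converges the requirement identified in \citep{wood} is unavoidable, and NCV selects the smoothing parameter efficiently in every case in which this can be done. When it diverges, smoothing parameter selection and estimation of variance and bias remain possible up to range $R$ with no model for the correlation. Beyond these limits a correlation model can help only by excluding one of two stationary covariances that the data cannot distinguish.

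The results are asymptotic and $R$ grows slowly. For the squared exponential kernel with $N=10^4$ it is about 1.5 length scales. The estimator (\ref{sigmahat}) relies on the signal really having the assumed smoothness, and its computing cost and finite sample performance have not been studied. The uncertainty statements concern totals over the design, so they do not provide pointwise intervals. Losses other than squared error, penalties with a null space, signals much stronger than (\ref{signal}) allows, and the boundary case $r/R\to1$ are not covered.

\appendix

\section{From design pairs to the continuum}\label{app.sample}

This appendix proves (\ref{cont}) by the local polynomial argument used for sampling inequalities \citep[e.g.][]{narcowich}. Fix an integer $p$ with $2p\gamma\ge3$, and put $m=8dp^2$. Cut a cube in $\mathbb R^{2d}$ into $m^{2d}$ equal subcubes and choose one point in each. By Markov's inequality for polynomials, each partial derivative of a polynomial of degree less than $p$ is bounded on the cube by $2p^2$ times the polynomial's maximum modulus, divided by the side length. So that maximum modulus is at most twice the largest modulus at the chosen points.

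Each $x\in D^*$ lies in a cube of side $m\delta$ contained in $D\times D$. For large $N$ every design pair $(t_k,t_l)$ in this cube has $l\notin\alpha(k)$. Each subcube holds at least $c\delta^{2d}/\Delta^2$ design pairs, and we choose the one at which $|G|$ is smallest. The Taylor polynomial of $G$ of degree $p-1$ about $x$ is within $C\delta^p$ of $G$ on the cube. Therefore
\[
G(x)^2\le C\delta^{-2d}\Delta^2\sum_k\sum_{l\notin\alpha(k)}G(t_k,t_l)^2\,1\{|(t_k,t_l)-x|\le C\delta\}+C\delta^{2p}.
\]
Integrate over $D^*$, whose volume is at most $N^2$. Since $\|G\|_*=1$, the result is at most $CN^{-\theta}+CN^{2-2p\gamma}\le CN^{-\theta}$.

\section{From random to fixed signals}\label{app.window}

The stationary signals of section \ref{sec.lower} do not satisfy (\ref{signal}), so they must be tapered outside $D$. Let $W$ be the convolution of the indicator of $[-L,2L]^d$ with the probability density proportional to $\psi(t/\sqrt L)$. Then $\int W^2\le CN$, $|W-1|\le C/N$ on $D$, and $\hat W$ is supported in $\{|\nu|\le L^{-1/2}\}$.

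For such $\nu$, and $\omega\in\Omega$ with $|\omega|\ge1$, (\ref{phi}) gives $\phi(|\omega+\nu|)\le\phi(|\omega|)+3\ell L^{-1/2}$. For $|\omega|<1$ we have $\phi(|\omega+\nu|)\le\phi(2)$. So in model $j$,
\[
\E J(Wf)=a(2\pi)^{-2d}\iint|\hat W(\nu)|^2g_j(\omega)e^{\phi(|\omega+\nu|)}\dd\nu\dd\omega\le CaN\int\chi\le CaX^dN .
\]
With $X$ already fixed, choose $a$ so small that $\Pr\{J(Wf)>N\}\le1/10$.

Replacing $f$ by $Wf$ moves $\bmu$ by at most $C|\bmu|/N=o_p(1)$ in Euclidean norm. The error covariance is at least $a\I$. So, given $f$, the original and tapered data vectors can be coupled to be equal with probability tending to one. When they are equal, $v_\lambda$ is unchanged, while $b_\lambda^{1/2}$, $\Loss(\lambda)^{1/2}$ and $|\hat\bmu-\bmu|$ each change by $o_p(1)$. The failures established in section \ref{sec.lower} therefore persist with smaller constants.

In one of the two models, then, the event that $J(Wf)\le N$ and the estimator fails by at least $cN$ has probability at least $1/2-1/10-o(1)$. The $o(1)$ terms do not depend on the estimator. Conditioning on the signal, which is independent of the errors, gives a fixed function satisfying (\ref{signal}) for which the failure probability is at least $1/3$.

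\end{document}
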